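\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ox}{\otimes}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\newcommand{\Cconf}{C_{\mathrm{conf}\otimes}}

\begin{document}

\title{A short proof of the uncertainty relation for environment-assisted classical capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a sender and a helper control the two inputs of a unitary interaction, and
let a receiver hold one of its two outputs, all four systems having dimension
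$d\geq 2$. Karumanchi, Mancini, Winter and Yang [arXiv:1602.02036] showed that
the product state capacities of the two parties, each assisted by the other,
cannot both be arbitrarily small. We prove their uncertainty relation in a few
lines, with a constant at least $128$ times larger, using only the existence of
an eigenvalue and Pinsker's inequality. A separate elementary argument shows
that the two capacities add up to more than $1/(8\ln 2)$ bits, independently of
$d$. We also improve their lower bound for conferencing encoders, for unitaries
of arbitrary finite dimensions in which the receiver holds at least a qubit.
\end{abstract}

\section{Introduction}

A noisy quantum channel arises when a signal interacts unitarily with an
environment that the receiver does not see. A party with access to this
environment may help the transmission, either by measuring it after the
interaction~\cite{GW03,SVW05} or by preparing it beforehand. The second
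possibility was studied by Karumanchi, Mancini, Winter and Yang, for quantum
messages in~\cite{KMWY14} and for classical ones in~\cite{KMWY16}. In their
model a sender (Alice) and a helper (Helen) supply the two inputs of a unitary,
and a receiver (Bob) obtains one of the outputs.

The capacity formulas of~\cite{KMWY16} are direct applications of the
Holevo-Schumacher-Westmoreland (HSW) theorem~\cite{Holevo98,SW97} and its
converse, and we do not revisit them. Our subject is the main quantitative
result of that paper, the \emph{uncertainty relation}~\cite[Theorem~5]{KMWY16}.
For systems of equal dimension, it bounds from below the sum of Alice's product
state capacity with Helen's help and Helen's with Alice's help. The argument
given there is that a unitary which transmits little from Alice is close to the
swap, and therefore transmits much from Helen. It combines the relative entropy
characterization of optimal ensembles, Pinsker's inequality, a comparison with
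the diamond norm, both halves of the continuity theorem for Stinespring
dilations~\cite{KSW08}, the continuity of the Holevo information~\cite{LS09} and
a final optimization. A counterpart for a class of Gaussian unitaries was later
obtained from covariance matrices~\cite{OMW21}, but we know of no other proof in
finite dimension.

Here we keep only Pinsker's inequality from this list, and look at a single
outcome of a measurement by Bob. Some product input makes this outcome
impossible, and another gives it probability at least $1/d$. We pass from the
first input to the second by changing Alice's state and then Helen's, and Bob
must notice one of the two changes. The first input exists by a known one-line
observation on product vectors in subspaces~\cite{STV98,KCKL00}, whose two-qubit
case is used in~\cite{KMWY16} for a different theorem.

Section~\ref{sec:notation} recalls the capacities.
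Section~\ref{sec:short} contains the whole proof of the uncertainty relation.
The rest of the paper gives additional results, on which that proof does not
depend. In Section~\ref{sec:free} we remove the dimension from the bound and
recover the trade-off curve of~\cite[Remark~6]{KMWY16}. In
Section~\ref{sec:conf} we treat conferencing encoders and unequal dimensions.

\section{Notation and models}\label{sec:notation}

All Hilbert spaces are complex and finite dimensional, and $|X|$ is the
dimension of $X$. For a unit vector $\ket{\alpha}$ we write
$\alpha=\proj{\alpha}$. For a matrix $M$ we put $|M|=\sqrt{M^\dag M}$ and
$\|M\|_1=\tr|M|$. The von Neumann entropy $S$ and the relative entropy $D$ are
defined with $\log=\log_2$. The \emph{Holevo quantity} of an ensemble
$\{p_x,\rho_x\}$ with average $\bar\rho$ is
\begin{equation}
 S(\bar\rho)-\sum_x p_xS(\rho_x)=\sum_x p_xD(\rho_x\|\bar\rho).
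\end{equation}
The \emph{Holevo information} $\chi$ of a channel is the largest Holevo quantity
of an ensemble of its outputs.

A unitary $W:A\ox E\longrightarrow B\ox F$ defines the channel
$\cN(\rho)=\tr_F W\rho W^\dag$, where Alice controls $A$, Helen controls $E$ and
Bob receives $B$. Fixing one input gives the effective channels
$\cN_\eta=\cN(\,\cdot\,\ox\eta)$ and $\cM_\alpha=\cN(\alpha\ox\,\cdot\,)$. The
\emph{product state capacities with separable helper} are
\begin{equation}
 \chi^A:=\max_{\eta}\chi(\cN_\eta),\qquad
 \chi^H:=\max_{\alpha}\chi(\cM_\alpha),
\end{equation}
denoted $\chi^A_{H\ox}(W)$ and $\chi^H_{A\ox}(W)$ in~\cite{KMWY16}. By joint
convexity of $D$, it makes no difference whether these maxima run over all
states or over pure ones. If both inputs may depend on the message, we obtain
the \emph{capacity with product conferencing encoders} $\Cconf$. By the HSW
theorem it is the largest Holevo quantity of an ensemble
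$\{p_x,\cN(\alpha_x\ox\eta_x)\}$. In particular
$\Cconf\geq\max\{\chi^A,\chi^H\}$.

The quantum Pinsker inequality~\cite{OP93} states that
$D(\rho\|\sigma)\geq\|\rho-\sigma\|_1^2/(2\ln2)$ for all states $\rho,\sigma$.
For two equiprobable states $\rho_0,\rho_1$ and any unit vector $\ket b$, it
bounds the Holevo quantity by
\begin{equation}\label{eq:pinsker}
 \frac12D(\rho_0\|\bar\rho)+\frac12D(\rho_1\|\bar\rho)
 \geq\frac{\|\rho_0-\rho_1\|_1^2}{8\ln2}
 \geq\frac{\bigl(\bra b\rho_0\ket b-\bra b\rho_1\ket b\bigr)^2}{2\ln2}.
\end{equation}
The last step holds because $\rho_0-\rho_1$ is traceless.

\section{Passive environment assisted capacities}

\subsection{The uncertainty relation}\label{sec:short}

The inequality between the two outer members of Eq.~(\ref{eq:main}) is
Theorem~5 of~\cite{KMWY16}.

\bigskip

\begin{theorem}\label{thm:main}
Let $W:A\ox E\longrightarrow B\ox F$ be a unitary with
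$|A|=|E|=|B|=|F|=d\geq2$. Then
\begin{equation}\label{eq:main}
 \chi^A+\chi^H\;\geq\;\frac{1}{4d^2\ln2}\;\geq\;
 \frac{1}{2^{13}d^2\ln2}
 \left(\frac{\sqrt{2+2(\log d)^2}-\sqrt2}{\log d}\right)^{8}.
\end{equation}
\end{theorem}

\medskip

\begin{pf}
Fix a unit vector $\ket b\in B$. For $\ket\eta\in E$ define
$K_\eta:A\longrightarrow F$ by
$K_\eta\ket\alpha:=(\bra b\ox\1^F)W(\ket\alpha\ox\ket\eta)$. This is a
$d\times d$ matrix depending linearly on $\ket\eta$. On a pure product input,
Bob finds the outcome $b$ with probability
\begin{equation}\label{eq:p}
 p(\alpha,\eta):=\bra b\cN(\alpha\ox\eta)\ket b
 =\bigl\|K_\eta\ket\alpha\bigr\|^2 .
\end{equation}

Take linearly independent $\ket u,\ket v\in E$. Either $K_u$ is singular, or
$K_u^{-1}K_v$ has an eigenvalue $\lambda$ and
$K_{v-\lambda u}=K_v-\lambda K_u$ is singular. Hence $p(\alpha_0,\eta_0)=0$ for
some pure states $\alpha_0,\eta_0$. On the other hand, $\cN(\1/d^2)=\1/d$ by
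unitarity, so the average of $p$ over an orthonormal product basis is $1/d$.
Hence $r:=p(\alpha_1,\eta_1)\geq1/d$ for some pure states $\alpha_1,\eta_1$.

Put $q:=p(\alpha_1,\eta_0)$. Alice can signal with $\alpha_0,\alpha_1$ while
Helen prepares $\eta_0$, and Helen can signal with $\eta_0,\eta_1$ while Alice
prepares $\alpha_1$. By Eq.~(\ref{eq:pinsker}),
\begin{equation}\label{eq:twosteps}
 \chi^A+\chi^H\geq\frac{q^2+(r-q)^2}{2\ln2}\geq\frac{r^2}{4\ln2}
 \geq\frac{1}{4d^2\ln2}.
\end{equation}
Finally, $\sqrt{2+2(\log d)^2}\leq\sqrt2+\sqrt2\log d$, so the last member of
Eq.~(\ref{eq:main}) is at most $1/(512\,d^2\ln2)$.
\end{pf}

\bigskip

\begin{remark}
The singular matrix $K_\eta$ is found as in the proof by Kraus, Cirac, Karnas
and Lewenstein~\cite[Lemma~10]{KCKL00} that an $N$-dimensional subspace of
$\mathbb C^2\ox\mathbb C^N$ contains a product vector; see~\cite{STV98} for
$N=2$. For qubits, excluding one outcome forces the orthogonal one. This is how
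the value $\Cconf=1$ for two-qubit unitaries is obtained
in~\cite[Section~V-B]{KMWY16}.
\end{remark}

\subsection{A bound independent of the dimension}\label{sec:free}

More can be said if we use Bob's whole state instead of one outcome. The
argument below joins two known ideas. First, if Bob learns little about Alice's
input, then orthogonal inputs stay nearly orthogonal in $F$. This is a case of
the weak decoupling duality of Hayden and Winter~\cite{HW12}, and we derive it
from coefficient matrices as Li and Modi do for approximate masking~\cite{LM20}.
Second, overlaps are compared with entropies through an average of square roots,
as in Holevo's cutoff rate bound~\cite{Holevo00}. We prove everything that we
need of both.

\bigskip

\begin{theorem}\label{thm:free}
Let $W:A\ox E\longrightarrow B\ox F$ be a unitary with
$|A|=|E|=|B|=|F|=d\geq2$. Then
\begin{equation}\label{eq:tradeoff}
 2^{-(\chi^A+\chi^H)}\leq\frac1d+\Bigl(1-\frac1d\Bigr)
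 \sqrt{8\min\{\chi^A,\chi^H\}\ln2}.
\end{equation}
In particular,
\begin{equation}\label{eq:free}
 \chi^A+\chi^H>\frac{1}{8\ln2}.
\end{equation}
\end{theorem}

\medskip

\begin{pf}
Write $s:=\chi^A+\chi^H$. Exchanging the two inputs if necessary, we assume
$\chi^A\leq\chi^H$.

Let Alice prepare $\1/d$ and let Helen send a uniformly random vector of an
orthonormal basis. Bob's average state is $\1/d$, so one of these vectors, say
$\ket\eta$, satisfies $S(\cN_\eta(\1/d))\geq\log d-\chi^H$. Now let Helen
prepare $\eta$ and let Alice send a uniformly random vector of an orthonormal
basis $\{\ket j\}$. The outputs $\rho_j:=\cN_\eta(\proj j)$ satisfy
\begin{equation}\label{eq:entropy}
 \frac1d\sum_jS(\rho_j)\geq S(\cN_\eta(\1/d))-\chi^A\geq\log d-s.
\end{equation}

Define $d\times d$ matrices $M_j$ by
$W(\ket j\ox\ket\eta)=\sum_{b,f}(M_j)_{bf}\ket b\ox\ket f$, in orthonormal bases
of $B$ and $F$. Then $\cN_\eta(\ketbra jk)=M_jM_k^\dag$. If $\lambda_n$ are the
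non-zero eigenvalues of $\rho_j=M_jM_j^\dag$, concavity of the logarithm gives
\begin{equation}
 S(\rho_j)=2\sum_n\lambda_n\log\lambda_n^{-1/2}
 \leq2\log\sum_n\sqrt{\lambda_n}=2\log\tr|M_j|.
\end{equation}
Put $T:=\frac1d\sum_j|M_j|$. By Eq.~(\ref{eq:entropy}), concavity again and the
Cauchy-Schwarz inequality, $\log d-s\leq2\log\tr T\leq\log(d\tr T^2)$. That is,
\begin{equation}\label{eq:overlaps}
 2^{-s}\leq\tr T^2=\frac1{d^2}\sum_{j,k}\tr\bigl(|M_j||M_k|\bigr).
\end{equation}

The $d$ terms with $j=k$ equal $1$. For $j\neq k$ write
$\ketbra jk=\frac12(X+iY)$, where $X,Y$ are the Pauli matrices on the span of
$\ket j,\ket k$. Each of $X,Y$ is a difference of two states, so
$\|\cN_\eta(X)\|_1$ and $\|\cN_\eta(Y)\|_1$ are at most $\sqrt{8\chi^A\ln2}$ by
Eq.~(\ref{eq:pinsker}). With the polar decompositions $M_j=U_j|M_j|$, $U_j$
unitary, we get
\begin{equation}
 \tr\bigl(|M_j||M_k|\bigr)=\tr\bigl(U_j^\dag M_jM_k^\dag U_k\bigr)
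 \leq\|\cN_\eta(\ketbra jk)\|_1\leq\sqrt{8\chi^A\ln2}.
\end{equation}
Inserting this in Eq.~(\ref{eq:overlaps}) proves Eq.~(\ref{eq:tradeoff}).

Suppose now that $s\leq1/(8\ln2)$. The left hand side of
Eq.~(\ref{eq:tradeoff}) is then at least $e^{-1/8}\geq7/8$. Since
$\chi^A\leq s/2$, the square root is at most $1/\sqrt2$. As $d\geq2$, the right
hand side is at most $\frac12+\frac1{2\sqrt2}<7/8$, a contradiction.
\end{pf}

\bigskip

\begin{remark}
Put $\epsilon:=\chi^A$ and $t:=d\sqrt{8\epsilon\ln2}$. In this notation the
trade-off curve of~\cite[Eq.~(51) and Remark~6]{KMWY16} reads
\begin{equation}\label{eq:oldcurve}
 \chi^H\geq\max\bigl\{(1-\sqrt{8t})\log d-2^{7/4}t^{1/4},\,0\bigr\}.
\end{equation}
It follows from Theorem~\ref{thm:free}. For $t\geq1$ there is nothing to prove.
For $t\leq1$ we have $\epsilon\leq t$ and $\log(1+t)\leq2t$, so
Eq.~(\ref{eq:tradeoff}) gives
\begin{equation}
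 \chi^H\geq\log d-\epsilon-\log(1+t)\geq\log d-3t\geq\log d-2^{7/4}t^{1/4}.
\end{equation}
\end{remark}

\bigskip

\begin{remark}
No bound that tends to infinity with $d$ can replace Eq.~(\ref{eq:free}).
Indeed, it is observed in~\cite[Remark~8]{KMWY16}, on the basis of~\cite{CJK12},
that for a Haar random unitary each of $\chi^A$ and $\chi^H$ has expectation at
most $1+1/\ln2$.
\end{remark}

\section{Conferencing sender and helper}\label{sec:conf}

For equal dimensions $d\geq2$, Theorem~\ref{thm:free} gives
$\Cconf>1/(16\ln2)$. For unequal dimensions, the bound
\begin{equation}\label{eq:oldconf}
 \Cconf\geq\frac{3}{8\ln2}\left(\frac1{|A||E|}\right)^4
\end{equation}
is given in~\cite[Section~V-B]{KMWY16}, where $|B|\geq2$ is understood. In this
generality a product input need not be able to exclude an outcome, but it still
suffices to watch a single one. In place of the eigenvalue we use the
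decomposition of a pure state into product states behind Vidal and Tarrach's
robustness of entanglement~\cite{VT99}. The resulting factor $2m-1$ also appears
in the data hiding bound of Lami, Palazuelos and Winter~\cite{LPW18}.

\bigskip

\begin{theorem}\label{thm:conf}
Let $W:A\ox E\longrightarrow B\ox F$ be a unitary with $|B|\geq2$, and let
$m:=\min\{|A|,|E|\}$. Then
\begin{equation}\label{eq:conf}
 \Cconf\geq\frac{1}{2(2m-1)^2\ln2},\qquad
 \chi^A+\chi^H\geq\frac{1}{4(2m-1)^2\ln2}.
\end{equation}
Since $2m-1\leq m^2\leq|A||E|$, the first inequality implies
Eq.~(\ref{eq:oldconf}).
\end{theorem}

\medskip

\begin{pf}
Fix a unit vector $\ket b\in B$ and let $P:=W^\dag(\proj b\ox\1^F)W$. The
probability of the outcome $b$ is $p(\alpha,\eta)=\tr P(\alpha\ox\eta)$. Let
$p_0=p(\alpha_0,\eta_0)$ and $p_1=p(\alpha_1,\eta_1)$ be its minimum and maximum
over pure product states, and put $\delta:=p_1-p_0$.

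Let $\ket\psi=\sum_{j=1}^mc_j\ket j\ox\ket j$ be any unit vector of $A\ox E$, in
Schmidt form. With independent uniform phases $\theta_j$, set
$\ket x:=\sum_j\sqrt{c_j}\,e^{i\theta_j}\ket j$ and
$\ket y:=\sum_j\sqrt{c_j}\,e^{-i\theta_j}\ket j$. The average of
$e^{i(\theta_j-\theta_k-\theta_{j'}+\theta_{k'})}$ vanishes unless $j=k$ and
$j'=k'$, or $(j,k)=(j',k')$. Therefore
\begin{equation}
 \proj\psi=\mathbb E\bigl(\proj x\ox\proj y\bigr)
 -\sum_{j\neq k}c_jc_k\,\proj j\ox\proj k .
\end{equation}
The two terms are non-negative combinations of pure product states, of total
weights $1+R$ and $R$, where $R:=(\sum_jc_j)^2-1\leq m-1$. It follows that
\begin{equation}
 p_0-(m-1)\delta\leq\bra\psi P\ket\psi\leq p_1+(m-1)\delta .
\end{equation}
As $|B|\geq2$, both $0$ and $1$ are eigenvalues of $P$. The above interval
therefore has length $(2m-1)\delta\geq1$.

Applying Eq.~(\ref{eq:pinsker}) to the outputs of $\alpha_0\ox\eta_0$ and
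$\alpha_1\ox\eta_1$ gives $\Cconf\geq\delta^2/(2\ln2)$. With
$q:=p(\alpha_1,\eta_0)$ we get, as in Eq.~(\ref{eq:twosteps}),
\begin{equation}
 \chi^A+\chi^H\geq\frac{(q-p_0)^2+(p_1-q)^2}{2\ln2}\geq\frac{\delta^2}{4\ln2}.
\end{equation}
Both claims now follow from $\delta\geq1/(2m-1)$.
\end{pf}

\section{Conclusions}

The uncertainty relation of~\cite{KMWY16} can be read off from three product
inputs and one measurement outcome, without comparing the unitary with the swap.
For four systems of equal dimension $d\geq2$, the sum of the two capacities is
moreover bounded below by a positive constant. We have not determined the best
such constant: it is at least $1/(8\ln2)\approx0.18$ bits, and the two-qubit
swap shows that it is at most $1$ bit. We also leave open whether the order
$1/m^2$ in Theorem~\ref{thm:conf} is optimal for unequal dimensions.

\end{document}
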